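# NEWTON-TYPE METHODS OF HIGH EFFICIENCY INDEX AT KINKS OF PIECEWISE SMOOTH AND SUBANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system $H(x)=0$ in $\mathbb R^d$ that need not be differentiable at its solution. The map $H$ is piecewise smooth, or it is a smooth map followed by a Lipschitz subanalytic map that is analytic on half-arcs, such as a Euclidean norm or the projection onto the semidefinite cone. We assume that the directional derivative at the solution vanishes only at the origin and that its range has interior points. For every integer $p\ge2$ and data of class $C^{p-1,1}$, we construct a deterministic iteration that converges locally with R-order at least $p$. Apart from a bounded overhead, it uses one generalized Jacobian, one factorization and $p-1$ values of $H$ per step. For $p=4$, a shifted Jarratt method needs only three evaluations per step. Applications include nonlinear complementarity problems and semidefinite programs without strict complementarity.

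2020 *Mathematics Subject Classification*: 65H10, 49M15, 49J52, 32B20, 90C22, 90C33.

*Key words and phrases*: two-step Newton-type method, efficiency index, nondifferentiable equation, Jarratt's method, subanalytic map, strict complementarity.

**1. Introduction.** Our subject is the fast computation of a solution $x^\star$ of

$$H(x):=F(x)+G(x)=0, \tag{1.1}$$

where $F$ is smooth, $G$ is Lipschitz continuous, and $G$ may have no derivative at $x^\star$. This happens for complementarity problems and conic programs when strict complementarity fails.

A method of order $p$ that uses $k$ evaluations of the map or its derivative per step has efficiency index $p^{1/k}$. For smooth equations, Newton's index $\sqrt2$ is easily improved. One derivative and $m$ values give order $m+1$ (Shamanskii [23]), and two derivatives and one value give order four (Jarratt [11]). Ezquerro and Hernández [7] obtained order three for the two-step method (TSNM)

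$$
\begin{aligned}
y&=x-A^{-1}H(x),\qquad z=x+\alpha(y-x),\\
x_+&=x-\alpha^{-2}A^{-1}\big((\alpha^2+\alpha-1)H(x)+H(z)\big),
\end{aligned}\tag{1.2}
$$

where $A=H'(x)$ and $0<\alpha\le1$. Argyros and Hilout [2] carried this scheme over to (1.1), with $A$ an approximation of $F'(x)$, and proved semilocal convergence. In the presence of $G$ their error bounds are only geometric. It is therefore natural to ask whether the high efficiency index, which motivated the method, can be kept at a kink.

Under nonsingularity assumptions, Newton's method with a generalized Jacobian converges quadratically for piecewise smooth maps [12] and for strongly semismooth maps [20]. The latter include the projection onto the semidefinite cone [25]; see [8] for weaker regularity assumptions in that case. For Lipschitz subanalytic maps it has some order greater than one [3]. Superlinear convergence with reused generalized Hessians was recently studied in [1]. Interior-point methods reach arbitrarily high order for sufficient *linear* complementarity problems without strict complementarity [24]. We know of no earlier result giving order above two per generalized Jacobian for general nonlinear problems of these types with a kink at the solution.

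Our starting point is the parameter $\alpha$ in (1.2), which has no effect on the order for smooth equations. If $\alpha=1$, the point $z$ can lie in any direction from $x^\star$, and the order can fall to two. If $\alpha<1$, it stays close to the ray from $x^\star$ through $x$. Near almost every ray, the maps considered here are smooth in polar coordinates, up to a negligible remainder. A small shift after each step keeps the iterates near such a ray.

Call $x^\star$ *regular* if the directional derivative $H_0=H'(x^\star;\cdot)$ vanishes only at $0$ and its range has nonempty interior. For differentiable $H$ this means that the Jacobian is invertible. In general it allows singular generalized Jacobians. Our main result, Theorem 4.4, gives the following local R-orders at regular solutions in $\mathbb R^d$. The data are sufficiently smooth, and the map is either piecewise smooth or has a Lipschitz subanalytic outer part that is analytic on half-arcs.

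| Step, followed by a shift | Values of $H$ | Jacobians | R-order at least |
|---|---|---|---|
| (TSNM), $0<\alpha<1$ | $2$ | $1$ | $3$ |
| Its multi-step extension (MSM) | $m$ | $1$ | $m+1$ |
| Jarratt's step | $1$ | $2$ | $4$ |

Thus the indices $\sqrt[3]3$ and $\sqrt[3]4$ are attained at kinks. Four is the largest order that three evaluations can give without memory, even for smooth scalar equations [13], [4]. Without the half-arc condition we still obtain every order from one Jacobian per step, at the price of more values of $H$.

Several ideas have precedents. Convergence in cones about nonexceptional directions is classical for singular equations [10], [17], [9]. One-sided behaviour at a scalar kink is exploited in [19]. Extrapolation in fractional powers along a path is used in homotopy endgames [16]. Our structural lemma rests on Pawłucki's Puiseux theorem [18] and on a polar version of the wing argument used for Verdier stratifications [15].

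Sections 2 and 3 analyse one step of (MSM) and of Jarratt's method inside a cone, in Banach spaces. Section 4 treats the shifted iterations. Section 5 contains applications and examples showing the role of the hypotheses. The structural lemma is proved in the appendix.

**2. Local convergence analysis of (MSM) in a cone.** Let $\mathcal X,\mathcal Y$ be real Banach spaces. Let $H$ map a neighbourhood of $x^\star\in\mathcal X$ into $\mathcal Y$, with $H(x^\star)=0$, and let $A(x)\in\mathcal L(\mathcal X,\mathcal Y)$ be given there. For $v\ne0$ and $0<\varepsilon\le\|v\|/2$, set

$$K(v,\varepsilon)=\{t\theta:\ 0<t<\varepsilon,\ \|\theta-v\|<\varepsilon\}.$$

A map $T$ has *order $p$ in the direction $v$* if, for some $\varepsilon$ and $C$, it is defined on $x^\star+K(v,\varepsilon)$ and satisfies $\|T(x)-x^\star\|\le C\|x-x^\star\|^p$ there.

DEFINITION 2.1. Let $q,m\ge1$ be integers. The direction $v$ is *admissible of type $(q,m)$* if there are $\varepsilon$ and $C^\infty$ maps $a_0,\dots,a_{m-1}$ on the cone generated by the ball $\|\theta-v\|<\varepsilon$ such that:

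- $a_i$ is positively homogeneous of degree $1+i/q$;
- $a_i$ and each of its derivatives are bounded on that ball;
- with $E=a_0+\dots+a_{m-1}$, uniformly for $w\in K(v,\varepsilon)$,

$$H(x^\star+w)=E(w)+O(\|w\|^{1+m/q}),\qquad A(x^\star+w)=E'(w)+O(\|w\|^{m/q}). \tag{2.1}$$

An admissible direction is *regular* if $a_0'(v)$ is invertible.

The leading term $a_0$ need not be linear, so $E''(w)$ may grow like $1/\|w\|$. The admissible directions of a given type form an open cone, and so do the regular ones. By (2.1),

$$t^{-1}H(x^\star+t\theta)=a_0(\theta)+O(t^{1/q}),\qquad A(x^\star+t\theta)=a_0'(\theta)+O(t^{1/q}). \tag{2.2}$$

For a regular direction we may therefore decrease $\varepsilon$ so that $A(x)^{-1}$ exists and is uniformly bounded on $x^\star+K(v,\varepsilon)$. We always do so.

Fix distinct positive nodes $\sigma_0=1,\sigma_1,\sigma_2,\dots$, and let

$$\mathcal P_j=\operatorname{span}\{1,\sigma^q,\sigma^{q+1},\dots,\sigma^{q+j}\}.$$

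LEMMA 2.2. *For each $j\ge0$ there are unique real numbers $c_{ji},c_j^*,b_{ji},b_j^*$ such that, for all $\pi\in\mathcal P_j$,*

$$\pi(0)=\sum_{i=0}^jc_{ji}\pi(\sigma_i)+c_j^*\pi'(1), \tag{2.3}$$

$$\pi(\sigma_{j+1})=\sum_{i=0}^jb_{ji}\pi(\sigma_i)+b_j^*\pi(0). \tag{2.4}$$

*Proof.* The space has dimension $j+2$. By Descartes' rule of signs, a nonzero element has at most $j+1$ positive zeros, counted with multiplicity. It has at most $j$ if $\pi(0)=0$. Hence the $j+2$ functionals on the right of either formula form a basis of the dual space. ∎

Both formulas extend to polynomials with vector coefficients, for which we use the same symbol $\mathcal P_j$.

We can now define the multi-step method (MSM). Given $x$, put $N(z)=z-A(x)^{-1}H(z)$ and compute

$$
\begin{aligned}
z_0&=x,\\
y_j&=\sum_{i=0}^jc_{ji}N(z_i) &&(0\le j\le m-1),\\
z_{j+1}&=\sum_{i=0}^jb_{ji}z_i+b_j^*y_j &&(0\le j\le m-2),\\
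T_{m,q}(x)&=y_{m-1}.
\end{aligned}\tag{2.5}
$$

This requires the single operator $A(x)$ and $m$ values of $H$. The point $y_0$ is the Newton iterate. The points $z_i$ are chosen to lie on a slowly bending curve that ends at the unknown solution. The next lemma describes $E$ along such curves.

LEMMA 2.3. *Let $E$ and $\varepsilon$ be as in Definition* 2.1, *and fix $j\ge0$, $S\ge1$ and $C_0>0$. Let $\|\theta-v\|<\varepsilon/2$ and $\rho=t^{1/q}$. Let $u$ be a polynomial of degree at most $j$, with $u(1)=\theta$, whose coefficient of $\sigma^l$ has norm at most $C_0\rho^l$ for $1\le l\le j$. Put*

$$\zeta(\sigma)=t\sigma^qu(\sigma).$$

*For small $t>0$ we have $\zeta'(1)=O(t)$, and for $0<\sigma\le S$ we have $\zeta(\sigma)\in K(v,\varepsilon)$ and*

$$E(\zeta(\sigma))=\pi(\sigma)+R(\sigma),\qquad \|R(\sigma)\|+\|R'(\sigma)\|=O(t\rho^{j+1}), \tag{2.6}$$

*where $\pi\in\mathcal P_j$ and $\pi(0)=0$. The bounds are uniform in $\theta$ and $u$.*

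*Proof.* On $[0,S]$ we have $u=\theta+O(\rho)$ and $u^{(l)}=O(\rho^l)$ for $l\ge1$. This gives the first two assertions. By homogeneity,

$$E(\zeta(\sigma))=t\sigma^qe(\sigma),\qquad e(\sigma)=\sum_{i=0}^{m-1}(\rho\sigma)^ia_i(u(\sigma)).$$

The chain rule gives $(a_i\circ u)^{(l)}=O(\rho^l)$. The $l$th derivative of $(\rho\sigma)^i$ is also $O(\rho^l)$, since it vanishes for $l>i$. Hence $e^{(j+1)}=O(\rho^{j+1})$ on $[0,S]$. Take for $\pi$ the product of $t\sigma^q$ and the Taylor polynomial of $e$ of degree $j$ at $0$. ∎

THEOREM 2.4. *If $v$ is a regular direction of type $(q,m)$, then $T_{m,q}$ has order $1+m/q$ in the direction $v$.*

*Proof.* Translate so that $x^\star=0$. Let $x=t\theta$ with $\|\theta-v\|<\varepsilon/2$ and $t$ small. Write $\rho=t^{1/q}$, $A=A(x)$ and $S=\max_{i<m}\sigma_i$. We prove two statements for $j=0,\dots,m-1$, with constants independent of $x$.

(I$_j$) There is a polynomial $u_j$ as in Lemma 2.3 whose curve $\zeta_j(\sigma)=t\sigma^qu_j(\sigma)$ satisfies $\zeta_j(\sigma_i)=z_i$ for $0\le i\le j$.

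(II$_j$) $y_j=O(t\rho^{j+1})$.

Statement (I$_0$) holds with $u_0\equiv\theta$.

Assume (I$_j$). Then $z_0,\dots,z_j$ lie in $K(v,\varepsilon)$, so $y_j$ is defined. Put

$$g(\sigma)=\zeta_j(\sigma)-A^{-1}E(\zeta_j(\sigma)).$$

By (2.6), $g$ is the sum of $-A^{-1}R$ and an element of $\mathcal P_j$ vanishing at $0$. Formula (2.3) gives

$$\sum_{i=0}^jc_{ji}g(\sigma_i)+c_j^*g'(1)=O(t\rho^{j+1}). \tag{2.7}$$

From (2.1) we obtain

$$g(\sigma_i)=N(z_i)+O(t\rho^m),\qquad g'(1)=A^{-1}(A-E'(x))\zeta_j'(1)=O(t\rho^m).$$

Since $j+1\le m$, substitution in (2.7) proves (II$_j$).

Now let $j<m-1$. Applying (2.4) to $\zeta_j$, which vanishes at $0$, we get $z_{j+1}=\zeta_j(\sigma_{j+1})+b_j^*y_j$. Define

$$u_{j+1}(\sigma)=u_j(\sigma)+\frac{b_j^*y_j}{t\sigma_{j+1}^q}\prod_{i=0}^j\frac{\sigma-\sigma_i}{\sigma_{j+1}-\sigma_i}.$$

Then $u_{j+1}(1)=\theta$, and the new curve passes through $z_0,\dots,z_{j+1}$ at the required nodes. By (II$_j$), every added coefficient is $O(\rho^{j+1})$. This proves (I$_{j+1}$).

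Finally, (II$_{m-1}$) says that $T_{m,q}(x)=O(t^{1+m/q})$. ∎

REMARK 2.5. (a) Take $q=1$, $m=2$ and $\sigma_1=1-\alpha$. Then $z_1=x+\alpha(y_0-x)$ and

$$T_{2,1}(x)=N(x)+\alpha^{-2}(N(z_1)-N(x)). \tag{2.8}$$

This is exactly (1.2). Positivity of the node $\sigma_1$ is the condition $\alpha<1$.

(b) For $q=1$, $m=3$ and the nodes $1,\frac23,\frac13$, we obtain the fourth-order step

$$
\begin{gathered}
z_1=x+\tfrac13(N(x)-x),\qquad y_1=9N(z_1)-8N(x),\qquad z_2=z_1+\tfrac13(y_1-x),\\
T_{3,1}(x)=\tfrac{11}2N(x)-9N(z_1)+\tfrac92N(z_2).
\end{gathered}
$$

**3. Local convergence analysis of Jarratt's method in a cone.** Jarratt's step is

$$
\begin{gathered}
A=A(x),\qquad s=A^{-1}H(x),\qquad y=x-\tfrac23s,\qquad B=A(y),\\
J(x)=x-\tfrac12(3B-A)^{-1}(3B+A)s.
\end{gathered}\tag{3.1}
$$

At a kink, the curvature of $a_0$ produces third-order terms that are absent from the smooth theory. They turn out to cancel.

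THEOREM 3.1. *If $v$ is a regular direction of type $(1,3)$, then $J$ has order four in the direction $v$.*

*Proof.* Again let $x^\star=0$ and $x=t\theta$, with $\|\theta-v\|<\varepsilon/2$ and $t$ small. Put $\delta=2(x-s)$. Euler's identity for homogeneous maps and (2.1) give $Ax-H(x)=O(t^2)$, so $\delta=O(t^2)$. Consequently, $y=(x+\delta)/3$ and the segment $[x,x+\delta]$ lie in $K(v,\varepsilon)$.

Since $a_0'$ is homogeneous of degree zero,

$$B-A=a_0'(x+\delta)-a_0'(x)+O(t)=O(t).$$

Thus $3B-A=2A+O(t)$ has a uniformly bounded inverse. Using $s=x-\delta/2$ and $As=H(x)$, we find

$$(3B-A)J(x)=\tfrac34B(2x+\delta)+\tfrac14A(2x-3\delta)-2H(x).$$

By (2.1), the right side equals $\Lambda(E)+O(t^4)$, where

$$\Lambda(a)=\tfrac34a'(y)(2x+\delta)+\tfrac14a'(x)(2x-3\delta)-2a(x).$$

Let $a$ be the term of $E$ of degree $j\in\{1,2,3\}$. Then $a'(y)=3^{1-j}a'(x+\delta)$, and $a^{(l)}=O(t^{j-l})$ on $[x,x+\delta]$. Euler's identity and Taylor's formula yield

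$$
\begin{aligned}
a'(x+\delta)(2x+\delta)&=2j\,a(x+\delta)-a'(x+\delta)\delta\\
&=2j\,a(x)+(2j-1)a'(x)\delta+(j-1)a''(x)(\delta,\delta)+O(t^{j+3}).
\end{aligned}
$$

With $\mu_j=3^{2-j}/4$, it follows that

$$
\begin{aligned}
\Lambda(a)={}&\big(2j\mu_j+\tfrac j2-2\big)a(x)+\big((2j-1)\mu_j-\tfrac34\big)a'(x)\delta\\
&+(j-1)\mu_j\,a''(x)(\delta,\delta)+O(t^{j+3}).
\end{aligned}
$$

The first coefficient vanishes for $j=1,2,3$. The second vanishes for $j=1,2$, while $a'(x)\delta=O(t^4)$ for $j=3$. The third vanishes for $j=1$, while $a''(x)(\delta,\delta)=O(t^4)$ for $j\ge2$. Hence $\Lambda(E)=O(t^4)$, and so $J(x)=O(t^4)$. ∎

**4. Local convergence analysis of the shifted methods.** From now on $\mathcal X=\mathcal Y=\mathbb R^d$, $H(x^\star)=0$, and $p\ge2$ is an integer. A map is of class $C^{p-1,1}$ if its derivative of order $p-1$ is locally Lipschitz. "Subanalytic" means globally subanalytic [6]. This includes semialgebraic maps and restrictions of analytic maps to relatively compact balls.

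We consider two classes of equations near $x^\star$.

**(P)** $H$ is continuous and agrees at each point with one of finitely many $C^{p-1,1}$ maps $H_1,\dots,H_k$. The matrix $A(x)$ is $H_i'(x)$ for some $i$ with $H_i(x)=H(x)$.

**(C)** $H=\Phi\circ\varphi$, where $\varphi$ is a $C^{p-1,1}$ map into a Euclidean space and $\Phi$ is Lipschitz and subanalytic on a ball about $\varphi(x^\star)$. The matrix $A(x)$ is $V\varphi'(x)$ for some $V\in\partial\Phi(\varphi(x))$.

Here $\partial\Phi(u)$ is Clarke's generalized Jacobian, the convex hull of all limits of $\Phi'(u_l)$ with $u_l\to u$. The choice of $A(x)$ is otherwise arbitrary. A smooth summand $F$ is included in (C) by adjoining it to $\varphi$.

We call $\Phi$ *analytic on half-arcs* if, for every analytic curve $c$ defined near $0$ with values in its domain, $\Phi(c(t))$ is a convergent power series in $t$ for small $t\ge0$. This is a one-sided form of Kurdyka's arc-analyticity [14]. The usual nonsmooth functions of complementarity and conic optimization have this property (Application 5.1).

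The following structural lemma is proved in the appendix.

LEMMA 4.1. *Under* (P) *or* (C) *there is an integer $q\ge1$ such that the admissible directions of type $(q,(p-1)q)$ form an open dense cone of full measure. One can take $q=1$ under* (P), *and also under* (C) *if $\Phi$ is analytic on half-arcs.*

Recall that $x^\star$ is regular if $H_0(w)=\lim_{t\downarrow0}H(x^\star+tw)/t$ is nonzero for $w\ne0$ and the range of $H_0$ has nonempty interior.

LEMMA 4.2. *Assume* (P) *or* (C). *The limit $H_0$ exists. If $x^\star$ is regular, then the regular directions of the type in Lemma* 4.1 *form a nonempty open cone, and for some $\kappa\ge1$,*

$$\kappa^{-1}\|x-x^\star\|\le\|H(x)\|\le\kappa\|x-x^\star\|\quad\text{near }x^\star. \tag{4.1}$$

*Each of the following conditions implies that $x^\star$ is regular:*

(i) *$A(x)^{-1}$ exists and is uniformly bounded near $x^\star$;*

(ii) (4.1) *holds on a ball about $x^\star$ whose image under $H$ is a neighbourhood of $0$.*

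*Under* (i), *almost every direction is regular.*

*Proof.* The map $H$ is Lipschitz near $x^\star$; for (P) see [22, Chapter 4]. Let $\Gamma$ be the cone of admissible directions. The maps $w\mapsto H(x^\star+tw)/t$ have a common Lipschitz constant, and by (2.2) they converge on the dense set $\Gamma$. They therefore converge uniformly on compact sets to a Lipschitz map $H_0$. Near each $v\in\Gamma$ we have $H_0=a_0$, so $H_0$ is smooth on $\Gamma$.

Suppose $x^\star$ is regular. Uniform convergence on the unit sphere gives (4.1). The image of $\mathbb R^d\setminus\Gamma$ under $H_0$ is null, because $H_0$ is Lipschitz. The critical values of $H_0|_\Gamma$ form a null set by Sard's theorem. Since the range has interior points, $H_0'(v)$ is invertible for some $v\in\Gamma$.

Under (i), let $\|A(x)^{-1}\|\le b$. By (2.2), $\|H_0'(v)^{-1}\|\le b$ for every $v\in\Gamma$. The inverse function theorem shows that the range of $H_0$ has interior points. Euler's identity gives $\|H_0(v)\|\ge\|v\|/b$ on $\Gamma$, hence everywhere.

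Under (ii), $\|H_0(w)\|\ge\|w\|/\kappa$. Given $y$, solve $H(x^\star+tw_t)=ty$ in the ball for small $t$. Then $\|w_t\|\le\kappa\|y\|$, and any cluster point $w$ satisfies $H_0(w)=y$. Thus $H_0$ is onto. ∎

It remains to enter a suitable cone and stay in it, without knowing its vertex or its direction. Write

$$h(x)=\|H(x)\|,\qquad \ell(x)=|\log h(x)|.$$

Let $(T^{(i)},v_i)$, $i\ge1$, be a fixed list of steps and unit vectors. The shifted method (SM) starts from $x_0$, with $n=i=0$.

1. *Restart.* Increase $i$ by one and set $u=x_n+h(x_n)\ell(x_n)v_i$.
2. *Trial.* Set $\hat u=T^{(i)}(u)+h(u)^p\ell(u)v_i$.
3. *Test.* If
$$\|\hat u-u\|\le h(u)\ell(u)\quad\text{and}\quad h(\hat u)\le h(u)^p\ell(u)^2, \tag{4.2}$$
set $x_{n+1}=\hat u$ and $u=\hat u$, increase $n$ by one, and go to 2. Otherwise go to 1.

A trial also fails if it meets a singular linear system or leaves the domain of $H$. The method stops if $h(x_n)=0$ or $h(u)=0$.

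LEMMA 4.3. *Assume* (4.1), *and suppose that $T^{(i_0)}$ has order $p$ in the direction $v_{i_0}$. For every $x_0$ sufficiently close to $x^\star$, at most $i_0-1$ trials of* (SM) *fail. Unless the method stops at $x^\star$, there are $C,c>0$ such that for all $n\ge0$,*

$$\|x_{n+1}-x^\star\|\le C\|x_n-x^\star\|^p\,\big|\log\|x_n-x^\star\|\big|^{p+2}, \tag{4.3}$$

$$\|x_n-x^\star\|\le\exp(-cp^n). \tag{4.4}$$

*Proof.* Put $e_n=\|x_n-x^\star\|$ and suppose that $e_n$ is small. The current point $u$ is either $x_n$ or a restart point. In both cases $\|u-x^\star\|$ and $h(u)$ are $O(e_n|\log e_n|)$.

If a trial succeeds, the first test in (4.2) places $\hat u$ in the neighbourhood where (4.1) holds. The second test then gives (4.3), because $s^p(\log s)^2$ increases for small $s>0$. The constant depends only on $p$ and $\kappa$. For small $e_0$, induction gives $e_{n+1}\le e_n/2$. Hence all the points $x_n$ and $u$ are as close to $x^\star$ as we wish.

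Suppose the counter reaches $i_0$. Write $v=v_{i_0}$, and let $x^\star+K(v,\varepsilon)$ be a set on which $T^{(i_0)}$ satisfies the estimate of order $p$. At the restart,

$$u-x^\star=h(x_n)\ell(x_n)\big(v+O(1/\ell(x_n))\big)\in K(v,\varepsilon).$$

Whenever $u-x^\star\in K(v,\varepsilon)$, the order estimate and (4.1) give

$$\hat u-x^\star=t\big(v+O(1/\ell(u))\big)\in K(v,\varepsilon),\qquad t=h(u)^p\ell(u).$$

In particular, $h(\hat u)\le2\kappa t$ and $\|\hat u-u\|\le2t+\kappa h(u)$. Both tests are satisfied if $e_0$ is small enough. By induction, no further trial fails.

Finally, put $L_n=\log(1/e_n)$. For large $L_0$, (4.3) implies $L_{n+1}\ge pL_n(1-L_n^{-1/2})$. Thus $L_n$ grows at least geometrically, the product $\prod_n(1-L_n^{-1/2})$ is positive, and $L_n\ge cp^n$. ∎

We arrive at the main result. Fix a countable dense subset $\Sigma$ of the unit sphere. None of the lists below depends on $H$.

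THEOREM 4.4. *Let $p\ge2$ be an integer, assume* (P) *or* (C), *and let $x^\star$ be a regular solution. In each of the following cases,* (SM), *started anywhere in a sufficiently small neighbourhood of $x^\star$, either stops at $x^\star$ or satisfies* (4.3) *and* (4.4). *In particular, it has R-order at least $p$.*

(a) *Assume* (P), *or* (C) *with $\Phi$ analytic on half-arcs. List the pairs $(T_{p-1,1},v)$ with $v\in\Sigma$. Computing $x_n$ takes $n+O(1)$ evaluations and factorizations of $A$, and $(p-1)n+O(1)$ values of $H$.*

(b) *Make the assumptions of* (a), *with $p=4$. List the pairs $(J,v)$ with $v\in\Sigma$. Computing $x_n$ takes $2n+O(1)$ evaluations of $A$ and $n+O(1)$ values of $H$.*

(c) *Assume* (C), *with no half-arc condition. List the pairs $(T_{(p-1)q,q},v)$ with $q\ge1$ and $v\in\Sigma$. Computing $x_n$ takes $n+O(1)$ evaluations and factorizations of $A$, and $O(n)$ values of $H$.*

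*The neighbourhood and the constants depend on the equation and on the method.*

*Proof.* By Lemmas 4.1 and 4.2, estimate (4.1) holds and $\Sigma$ contains a regular direction of type $(q,(p-1)q)$, with $q=1$ in cases (a) and (b). By Theorem 2.4 or Theorem 3.1, some pair in the list has order $p$. Lemma 4.3 therefore applies.

Only the first $i_0$ pairs are ever used, so restarts and failed trials have bounded total cost. In every trial $H(u)$ is already known, and the test requires the one new value $H(\hat u)$. A successful trial thus costs exactly as many evaluations as its step $T^{(i)}$. ∎

REMARK 4.5. (a) For a regular direction $v$ and the corresponding step $T$ of order $p$, the tests and logarithms can be dropped. Fix a sufficiently large $M$, replace $x_0$ by $x_0+M\|H(x_0)\|v$, and iterate

$$x_{n+1}=T(x_n)+M\|H(x_n)\|^pv. \tag{4.5}$$

For $x_0$ close to $x^\star$, the cone argument in Lemma 4.3 applies with $O(1/M)$ in place of $O(1/\ell)$. It gives $\|x_{n+1}-x^\star\|\le C\|x_n-x^\star\|^p$. Under condition (i) of Lemma 4.2, the usual hypothesis for the semismooth Newton method, almost every $v$ will do.

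(b) The theorems of [2] are semilocal and use no derivative of $G$. Theorem 4.4 is local and uses a generalized derivative of the whole map. In return, it replaces the geometric error bound by (4.4).

**5. Special cases and applications**

APPLICATION 5.1. The locally Lipschitz subanalytic maps that are analytic on half-arcs are closed under composition and under forming tuples. They include polynomials and the following semialgebraic maps.

(a) *The Euclidean norm.* A nonzero analytic curve has the form $c(t)=t^l\tilde c(t)$ with $\tilde c(0)\ne0$. Then $\|c(t)\|=t^l\|\tilde c(t)\|$ is a power series for $t\ge0$. This covers absolute values, maxima, minima and the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$.

(b) *Projection onto a second-order cone.* Its value at $(s,u)$ is $(s,u)$, $0$ or $\frac12(s+\|u\|)(1,u/\|u\|)$, according to the signs of $s\pm\|u\|$. Along an analytic curve one formula applies for all small $t>0$. Each is a power series, by the factorization in (a).

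(c) *Projection onto the semidefinite cone.* By Rellich's theorem [21], an analytic curve of symmetric matrices is locally $Q(t)\operatorname{diag}(\lambda_i(t))Q(t)^T$, with $Q$ orthogonal and $Q,\lambda_i$ analytic. The projection replaces $\lambda_i$ by $\max(\lambda_i,0)$, and (a) applies.

APPLICATION 5.2. Let $x^\star$ solve the complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0,$$

where $f\in C^{p-1,1}$ and $f'(x^\star)$ is a P-matrix. The map with components $\sqrt{x_i^2+f_i(x)^2}-x_i-f_i(x)$ satisfies (C) with $\varphi(x)=(x,f(x))$.

The possible matrices $A(x^\star)$ have the form $-(D_1+D_2f'(x^\star))$, where $D_1,D_2$ are nonnegative diagonal matrices with positive definite sum. A kernel vector $w$ satisfies $w_i(f'(x^\star)w)_i\le0$ for all $i$, so $w=0$. Compactness and upper semicontinuity of $\partial\Phi$ give condition (i) of Lemma 4.2. Theorem 4.4(a), and (b) when $p=4$, apply however many indices satisfy $x_i^\star=f_i(x^\star)=0$.

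APPLICATION 5.3. Consider

$$\min f(x)\quad\text{subject to}\quad g(x)\in\mathcal C,$$

where $f,g\in C^{p,1}$ and $\mathcal C$ is a finite product of zero cones, orthants, second-order cones and semidefinite cones. Let $\Pi$ be the projection onto $\mathcal C$, and set

$$H(x,z)=\big(\nabla f(x)+g'(x)^T(z-\Pi(z)),\ \Pi(z)-g(x)\big).$$

This has the form (C) with $\varphi=(\nabla f,g',g,z)$, and the outer map is analytic on half-arcs. The equation $H(x,z)=(a,b)$ is equivalent to the perturbed Karush–Kuhn–Tucker system

$$\nabla f(x)+g'(x)^T\lambda=a,\qquad \lambda\in N_{\mathcal C}(g(x)+b), \tag{5.1}$$

where $N_{\mathcal C}$ is the normal cone. The correspondence is $\lambda=z-\Pi(z)$, $z=g(x)+b+\lambda$.

Let $(x^\star,\lambda^\star)$ solve (5.1) for $(a,b)=0$ and satisfy the second-order sufficient condition and the strict Robinson constraint qualification, as defined in [5]. Ding, Sun and Zhang [5] prove that (5.1) then has a solution in a fixed neighbourhood of $(x^\star,\lambda^\star)$ for all small $(a,b)$. They also prove that every solution in that neighbourhood is within $O(\|(a,b)\|)$ of $(x^\star,\lambda^\star)$.

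This gives condition (ii) of Lemma 4.2. Such programs can therefore be solved locally with R-order at least $p$ from one factorization per step. Neither strict complementarity nor nonsingularity of all generalized Jacobians is required.

EXAMPLE 5.4. Regularity is strictly weaker than condition (i). Let

$$H(x)=\big(x_1+\min(x_2,0),\ x_2+\min(x_1,0)\big),\qquad x^\star=0.$$

Here $H=H_0$ vanishes only at $0$. It fixes the nonnegative quadrant, and maps the two mixed quadrants onto $\{y_2\le\min(y_1,0)\}$ and $\{y_1\le\min(y_2,0)\}$. Hence it is onto, and $0$ is regular. Yet $H'$ is singular throughout the open negative quadrant, where Newton's step is undefined. Adding smooth terms of second order preserves regularity.

EXAMPLE 5.5. The restriction $\alpha<1$ is necessary. Let

$$H(x)=x+\tfrac12|x|-x|x|,\qquad x\in\mathbb R.$$

For small $x\ne0$, put $a=1+\frac12\operatorname{sgn}x$. The Newton iterate $N(x)=-x|x|/(a-2|x|)$ lies on the other side of the kink. For $z=O(|x|)$ on that side,

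$$N(z)=z\big(a^{-1}\operatorname{sgn}x+O(|x|)\big).$$

By (2.8), the step (1.2) gives

$$x_+=-\frac{x^2}{a^2}+O(|x|^3)\quad(\alpha=1),\qquad x_+=\frac{1-\alpha}{a\alpha^2}|x|+O(x^2)\quad(\alpha>1).$$

The orders are exactly two and one, from either side, and a shift of size $o(x^2)$ does not change them. For $0<\alpha<1$ the order is three, by Theorem 2.4.

EXAMPLE 5.6. The direction has to be controlled. Let $0<\alpha<1$ and

$$H(x)=\big(x_1,\ x_2+\tfrac12|x_2|-x_1^2\big).$$

At $x=(t,t^3)$, with $t>0$, we have

$$N(w)=\big(0,\ \tfrac23(w_1^2-2tw_1+\min(w_2,0))\big).$$

The inner point of (1.2) is $\big((1-\alpha)t,\ (1-\alpha)t^3-\frac23\alpha t^2\big)$, and (2.8) gives

$$x_+=\Big(0,\ -\frac{4t^2}{9\alpha}+O(t^3)\Big).$$

Thus the cubic estimate fails on every full neighbourhood of the regular solution $0$.

EXAMPLE 5.7. The weights must match the exponent $q$. The map $H(x)=x+|x|^{3/2}$ is locally Lipschitz and semialgebraic, but not analytic on half-arcs. For $x>0$ and $0<\alpha<1$, the step (1.2) gives

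$$x_+=\frac{1-\alpha}{2(1+\sqrt{1-\alpha})^2}\,x^{3/2}+O(x^2).$$

Its order is $3/2$, the same as that of Newton's step. In contrast, $T_{m,2}$ has order at least $1+m/2$.

**Appendix**

*Proof of Lemma* 4.1. Translate so that $x^\star=0$.

*Case* (P). Pieces with $H_i(0)\ne0$ are inactive near $0$ and can be discarded. Let $P_i$ be the Taylor polynomial of $H_i$ of degree $p-1$. Whenever $P_i\ne P_j$, let $Q_{ij}$ be the nonzero homogeneous part of $P_i-P_j$ of lowest degree. The nonzero vectors $v$ at which no $Q_{ij}$ vanishes form an open dense set of full measure.

Fix such a $v$. If $Q_{ij}$ has degree $l$, then

$$H_i(t\theta)-H_j(t\theta)=t^l\big(Q_{ij}(\theta)+O(t)\big).$$

For small $\varepsilon$, pieces with different Taylor polynomials therefore agree nowhere on $K(v,\varepsilon)$.

Group the pieces by their Taylor polynomials. The subsets of $K(v,\varepsilon)$ on which the various groups are active are relatively closed and disjoint, and they cover this connected set. Only one group can be active. Its common Taylor polynomial serves as $E$ in (2.1), with $q=1$ and $m=p-1$.

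*Case* (C). We use two standard facts.

**(S1)** Sets defined by first-order formulas from subanalytic sets are subanalytic. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic set with empty interior has a closure of measure zero. See [6].

**(S2)** Let $U\subset\mathbb R^d$ be open, and let $f$ be a bounded subanalytic map on $U\times(0,r_0)$. There are an integer $q\ge1$ and an open dense subanalytic set $U'\subset U$ with the following property. For every $v\in U'$, the map $(\theta,\sigma)\mapsto f(\theta,\sigma^q)$ agrees, for $\theta$ near $v$ and small $\sigma>0$, with a map analytic near $(v,0)$. This is the Puiseux theorem with parameters [18], combined with analytic cell decomposition [6].

Let $P$ be the Taylor polynomial of $\varphi$ of degree $p-1$ at $0$, and put $\Psi=\Phi\circ P$. Then $\Psi$ is Lipschitz and subanalytic near $0$, and $\Psi(0)=0$. Let $U=\{\frac12<\|\theta\|<2\}$. Choose $r_0>0$ so that $P(r\theta)+w$ lies in the domain of $\Phi$ whenever $0\le r<r_0$, $\theta\in U$ and $\|w\|<r_0$.

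*Step* 1: *expansion of $\Psi$.* Apply (S2) to the bounded map $\Psi(r\theta)/r$, obtaining $q$ and $U'$. For $v\in U'$, $\theta$ near $v$ and small $r>0$,

$$\Psi(r\theta)=r\,g(\theta,r^{1/q}),\qquad g(\theta,\sigma)=\sum_{i\ge0}g_i(\theta)\sigma^i,$$

with $g$ analytic near $(v,0)$. Hence $\Psi$ is differentiable on some $K(v,\varepsilon)$, with $\Psi'(r\theta)=\partial_\theta g(\theta,r^{1/q})$.

If $\theta$ and $\lambda\theta$ are both near $v$, comparing the two expansions of $\Psi(r\lambda\theta)$ gives $g_i(\lambda\theta)=\lambda^{1+i/q}g_i(\theta)$. Thus $g_i$ extends to a smooth homogeneous map $a_i$ of degree $1+i/q$. After decreasing $\varepsilon$, all its derivatives are bounded on $\|\theta-v\|<\varepsilon$. With $E=\sum_{i<(p-1)q}a_i$, Taylor's formula for $g$ and $\partial_\theta g$ gives

$$\Psi(x)=E(x)+O(\|x\|^p),\qquad \Psi'(x)=E'(x)+O(\|x\|^{p-1}) \tag{A.1}$$

on $K(v,\varepsilon)$.

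If $\Phi$ is analytic on half-arcs, then $\Psi(r\theta)$ is a power series in $r$ for each $\theta$. In that case $g_i=0$ unless $q$ divides $i$, and we may take $q=1$.

*Step* 2: *stability of the derivative.* We must pass from $P$ to $\varphi$, although $\partial\Phi$ can jump between $P(x)$ and $\varphi(x)$. We claim that for $v\in U'$ outside a closed null set there are $C,\varepsilon>0$ such that

$$\|VP'(x)-\Psi'(x)\|\le C\frac{\|w\|}{\|x\|} \tag{A.2}$$

whenever $x\in K(v,\varepsilon)$, $\|w\|<\varepsilon$ and $V\in\partial\Phi(P(x)+w)$.

Let $Z$ be the set of triples $(r,\theta,w)$ with $0<r<r_0$, $\theta\in U$ and $0<\|w\|<r_0$ for which both derivatives of $\Phi$ and $\Psi$ in

$$\Delta=\Phi'(P(r\theta)+w)P'(r\theta)-\Psi'(r\theta)$$

exist. Call $v\in U$ *bad* if for every $\tau\in(0,1)$ some triple in $Z$ satisfies

$$r<\tau,\qquad\|\theta-v\|<\tau,\qquad\|w\|<\tau,\qquad\tau r\|\Delta\|>\|w\|. \tag{A.3}$$

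The bad set is subanalytic by (S1). Suppose it contains an open ball. For $v$ in that ball, choose $r,\theta,w$ satisfying (A.3) as subanalytic functions of $(v,\tau)$. Put

$$\xi=r\theta,\qquad f=\Phi(P(\xi)+w)-\Psi(\xi).$$

By (S2), after a substitution $\tau=\sigma^{q'}$ the maps $r,\theta,w,f$ are analytic in $(v,\sigma)$ near some $(v_0,0)$. Factor out the largest powers of $\sigma$ from $r$ and $w$. Moving $v_0$ slightly if necessary, we obtain

$$r=\sigma^\mu\tilde r,\qquad w=\sigma^\nu\tilde w,\qquad \tilde r(v_0,0)\ne0,\qquad\tilde w(v_0,0)\ne0.$$

By (A.3), $\mu\ge1$ and $\theta(v,0)=v$. Since $\Phi$ is Lipschitz, $f=O(\|w\|)$, so $f$ is divisible by $\sigma^\nu$.

For a map $k(v,\sigma)$, let $Dk$ denote the matrix $(\partial_vk,\ \sigma\partial_\sigma k)$. Then $Df$ and $Dw$ are $O(\sigma^\nu)$. For $\sigma>0$ the chain rule gives

$$Df=\Delta\,D\xi+\Phi'(P(\xi)+w)\,Dw,$$

and therefore $\Delta\,D\xi=O(\sigma^\nu)$. On the other hand, at $v=v_0$ and as $\sigma\downarrow0$,

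$$r^{-1}D\xi\longrightarrow(I+v_0\eta^T,\ \mu v_0),\qquad \eta=\frac{\nabla_v\tilde r(v_0,0)}{\tilde r(v_0,0)}.$$

The range of this limit contains $v_0$, and hence all of $\mathbb R^d$. So $r^{-1}D\xi$ has a uniformly bounded right inverse for small $\sigma$. We conclude that $r\|\Delta\|=O(\sigma^\nu)=O(\|w\|)$, which contradicts (A.3).

The bad set thus has empty interior, and its closure is null. Let $v\in U'$ lie outside this closure. Negating (A.3) gives (A.2) for $V=\Phi'(P(x)+w)$ whenever this derivative exists and $w\ne0$. If it exists for $w=0$, the left side of (A.2) is zero by the chain rule. Taking limits in $w$, with $x$ fixed, and then convex combinations proves the claim.

*Step* 3: *return to $H$.* Put $w=\varphi(x)-P(x)$. Then $w=O(\|x\|^p)$ and $\varphi'(x)-P'(x)=O(\|x\|^{p-1})$. The Lipschitz property of $\Phi$ gives $H(x)-\Psi(x)=O(\|x\|^p)$. By (A.2), on a sufficiently small $K(v,\varepsilon)$,

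$$A(x)-\Psi'(x)=V(\varphi'(x)-P'(x))+\big(VP'(x)-\Psi'(x)\big)=O(\|x\|^{p-1}).$$

Together with (A.1), this is (2.1) with $m=(p-1)q$. Almost every $v\in U$ is therefore admissible. Since the admissible directions form an open cone, the lemma follows. ∎

**Conclusion.** At regular solutions of piecewise smooth equations, and of composite subanalytic equations whose outer map is analytic on half-arcs, the orders of Shamanskii and Jarratt can be attained with the same number of evaluations per step as in the smooth case. The inner evaluations must stop short of the solution, and a small shift must control the direction of approach. The results are local, require sufficiently smooth data, and assume exact arithmetic. We have not estimated the radius of convergence.
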